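# On the Dependence of the Variable Metric Algorithm on Its Initial Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the variable metric algorithm minimizes a positive definite quadratic in $n$ iterations, however badly its initial matrix $H_1$ is chosen. We ask how much of this insensitivity survives for a uniformly convex function with continuous second derivatives. Let $K=1+\|H_1^{-1}\|$. The known global bounds on the number of iterations needed to halve the error grow at least like $\sqrt K$. We prove that $O(\log K)$ iterations suffice, and that $O(\log\log K)$ suffice if the second derivatives are Lipschitz continuous on the initial level set. In the second case the total length of the steps has a bound that does not involve $H_1$. For $n\ge3$ both orders are best possible in their classes. The second is attained, from a suitable starting point, by every uniformly convex $C^3$ function whose third derivative at the minimizer is not zero. We also obtain a bound for the BFGS method with Wolfe line searches that is logarithmic in $\|H_1\|$ and $\|H_1^{-1}\|$.

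## 1. The Algorithm and Its Initial Matrix

The variable metric algorithm (Davidon, 1959; Fletcher & Powell, 1963) seeks the least value of a function $F$ of $n$ variables, given a point $x_1$ and a positive definite symmetric matrix $H_1$. Let $g_k$ be the gradient at $x_k$. Unless $g_k=0$, iteration $k$ takes $x_{k+1}$ to be the minimizer of $F$ on the line through $x_k$ with direction $-H_kg_k$. With
$$\delta_k=x_{k+1}-x_k,\qquad \gamma_k=g_{k+1}-g_k,\qquad t_k=\delta_k^T\gamma_k,$$
it then sets
$$H_{k+1}=H_k-\frac{H_k\gamma_k\gamma_k^TH_k}{\gamma_k^TH_k\gamma_k}+\frac{\delta_k\delta_k^T}{t_k}.\tag{1}$$
Dixon (1972) proved that the same points are generated by the directions $-B_k^{-1}g_k$, where $B_1=H_1^{-1}$ and
$$B_{k+1}=\hat B_k+\frac{\gamma_k\gamma_k^T}{t_k},\qquad \hat B_k=B_k-\frac{g_kg_k^T}{a_k},\qquad a_k=g_k^TB_k^{-1}g_k.\tag{2}$$
We work mostly with this form, which we call the BFGS method when other step-lengths are allowed. Arithmetic is exact, and so are the line searches unless we say otherwise.

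Powell (1971) proved convergence for uniformly convex functions with continuous second derivatives. His Theorem 2 gives a linear rate that is described as depending on $x_1$, but the constants in its proof also contain the traces of $H_1$ and $H_1^{-1}$. For quadratics the bound of $n$ iterations holds for every $H_1$. We ask whether the dependence on $H_1$ is real, and how large it is. By Powell's Lemma 7, on linear changes of variables, this is the same as asking how much harm can be done by scaling the variables badly.

Some harm is to be expected. A singular $H_1$ confines the points to an affine subspace, so a nearly singular one may cause the algorithm to spend a long time on the wrong problem. Let $\xi$ be the minimizer, and define
$$\Delta_k=F(x_k)-F(\xi),\qquad N(\eta)=\min\{N:\Delta_{N+1}\le\eta\Delta_1\},\qquad K=1+\|H_1^{-1}\|,$$
where $0<\eta\le1$. Under Powell's convexity condition, Theorem 2 below gives $N(\frac12)=O(\log K)$, however large $\|H_1\|$ may be. For Lipschitz continuous second derivatives, Theorem 3 improves this to $O(\log\log K)$, and bounds the length of the path independently of $H_1$. Theorem 4 shows that these orders are sharp when $n\ge3$. Theorem 1 allows inexact line searches.

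The closest earlier results are explicit global rates. That of Krutikov et al. (2023) contains the traces of $H_1$ and $H_1^{-1}$, and needs order $\sqrt K$ iterations to guarantee that the error is halved. Those of Jin, Jiang & Mokhtari (2024a, b) and Rodomanov (2024) depend more favourably on the conditioning of $F$. They use the trace and determinant method of Powell (1976) and Byrd & Nocedal (1989), and need order $K/\log K$ iterations for the same guarantee. All these bounds also deteriorate as $\|H_1\|$ grows.

Logarithmic dependence on the initial matrix is known for unit steps, on quadratics (Powell, 1986) and from points sufficiently near $\xi$ (Rodomanov & Nesterov, 2021). Doubly exponential convergence of an individual run near $\xi$ is classical (Burmeister, 1973; Schuller, 1974). The delays studied here occur away from $\xi$, where these local results do not apply.

## 2. The Conditions on $F$, and Three Lemmas

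Throughout, $F$ has continuous second derivatives, and the eigenvalues of its second derivative matrix $G(x)$ are at least $\varepsilon>0$ for all $x$. Dividing $F$ by $\varepsilon$ and multiplying $H_1$ by $\varepsilon$ does not alter the points, so we take $\varepsilon=1$. The set $S=\{x:F(x)\le F(x_1)\}$ is compact and convex, and $\kappa$ denotes an upper bound on $\|G\|$ over $S$. Norms are Euclidean, and $\preceq$ is the usual order on symmetric matrices. If the algorithm stops, all later points are taken to be $\xi$. The lemmas concern indices at which the gradient is not zero.

Let $G_k$ be the average of $G$ over the $k$th step. Then $\gamma_k=G_k\delta_k$ and $I\preceq G_k\preceq\kappa I$. The usual consequences of these conditions are
$$\|\delta_k\|^2\le t_k\le\|\gamma_k\|^2\le\kappa t_k,\qquad 2\Delta_k\le\|g_k\|^2\le2\kappa^2\Delta_k.\tag{3}$$
An exact line search gives $g_{k+1}^T\delta_k=0$ and $t_k=-g_k^T\delta_k$. Expanding $F$ about each end of the step, we find
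$$\Delta_k-\Delta_{k+1}\ge\max\Big\{\frac{\|\delta_k\|^2}{2},\frac{t_k^2}{2\kappa\|\delta_k\|^2}\Big\}\ge\frac{t_k}{2\sqrt\kappa}.\tag{4}$$
Note also that $\hat B_k\succeq0$ and $\hat B_k\delta_k=0$.

The first lemma measures the reduction in $F$ that is within reach of the current metric, by means of the envelope of Moreau (1965). For a parameter $\sigma>0$ let
$$V_k=\max_v\Big\{F(x_k)-F(x_k+v)-\frac{v^TB_kv}{2\sigma}\Big\},\qquad D_k=\det(I+B_k/\sigma),$$
$$\theta_k=\frac{g_k^T(B_k+\sigma I)^{-1}g_k}{a_k}\in(0,1),\qquad q_k=\frac{\Delta_k-\Delta_{k+1}}{V_{k+1}+\Delta_k-\Delta_{k+1}}.$$

**LEMMA 1.** *For the BFGS method with any step-lengths that reduce $F$,*
$$V_k\le\tfrac12\sigma\theta_ka_k,\qquad V_k\le\Delta_k\le D_kV_k,\tag{5}$$
$$V_{k+1}+\Delta_k-\Delta_{k+1}\le\frac{V_k}{1-\theta_k},\qquad D_{k+1}\le(1-\theta_k)e^{\kappa/\sigma}D_k.\tag{6}$$
*Moreover, if $N\ge(\sigma/\kappa)\log D_1$, then*
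$$\sum_{k=1}^N\theta_k\le\frac{2N\kappa}{\sigma},\qquad \Delta_{N+1}\le\Delta_1\exp\Big(\frac{2N\kappa}{\sigma}-\sum_{k=1}^Nq_k\Big).\tag{7}$$

*Proof of Lemma 1.* The function $p(v)=F(x_k)-F(x_k+v)+\frac12\|v\|^2$ is concave, with $p(0)=0$ and $p(v)\le-g_k^Tv$. If $M=B_k+\sigma I$, then $V_k$ is the greatest value of $p(v)-v^TMv/2\sigma$. This gives the first inequality of (5), and $V_k\le\Delta_k$ is clear.

For $0<s\le1$ we have $p(sv)\ge sp(v)$. Trying $sv$ in the definition of $V_k$ therefore gives
$$p(v)-s\,v^TMv/2\sigma\le V_k/s\quad\text{for all }v.\tag{8}$$
The choices $v=\xi-x_k$ and $s=1/D_k$, for which $sM\preceq\sigma I$, give $\Delta_k\le D_kV_k$.

By the Schwarz inequality $g_kg_k^T/a_k\preceq\theta_kM$, so
$$\hat B_k+\sigma I\succeq(1-\theta_k)M.\tag{9}$$
Also $(v-\delta_k)^TB_{k+1}(v-\delta_k)\ge v^T\hat B_kv$. Hence $V_{k+1}+\Delta_k-\Delta_{k+1}$ is at most the greatest value of $p(v)-v^T(\hat B_k+\sigma I)v/2\sigma$. Now (9), and (8) with $s=1-\theta_k$, give the first part of (6).

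Next, $\det(\hat B_k+\sigma I)=(1-\theta_k)\det M$, and adding $\gamma_k\gamma_k^T/t_k$ multiplies this determinant by at most $1+\kappa/\sigma$. This is the second part of (6). Since $D_{N+1}\ge1$, it implies the first part of (7). Finally (6) gives $D_{k+1}V_{k+1}\le e^{\kappa/\sigma-q_k}D_kV_k$, which with (5) completes the proof. ∎

The other two lemmas require exact line searches. Put
$$u_k=-B_k^{-1}g_k/a_k,\qquad R_k=B_k^{-1}-a_ku_ku_k^T,\qquad P_k=I-u_k\gamma_k^T.$$
Then $\delta_k=t_ku_k$, $\gamma_k^Tu_k=1$, $R_k\succeq0$ and $R_kg_k=0$. The inverse form of (2) is
$$B_{k+1}^{-1}=P_kB_k^{-1}P_k^T+t_ku_ku_k^T.\tag{10}$$
The following identities are a rearrangement of those used by Powell (1971) and Dixon (1972).

**LEMMA 2.** *We have $a_{k+1}=\gamma_k^TR_k\gamma_k$, and*
$$R_k\gamma_k=a_{k+1}(u_k-u_{k+1}),\qquad P_kB_k^{-1}\gamma_k=-a_{k+1}u_{k+1},\qquad \gamma_k^Tu_{k+1}=0.$$
*Moreover $R_{k+1}$ is obtained from $R_k$ by formula (1).*

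*Proof of Lemma 2.* Since $P_ku_k=0$, we have $P_kB_k^{-1}=P_kR_k$. Apply (10) to $g_{k+1}$, using $u_k^Tg_{k+1}=0$ and $R_kg_{k+1}=R_k\gamma_k$. The result is
$$-a_{k+1}u_{k+1}=P_kR_k\gamma_k=R_k\gamma_k-(\gamma_k^TR_k\gamma_k)u_k.$$
Its scalar products with $g_{k+1}$ and $\gamma_k$ complete the stated identities. They imply
$$P_kR_kP_k^T=R_k-R_k\gamma_k\gamma_k^TR_k/a_{k+1}+a_{k+1}u_{k+1}u_{k+1}^T,$$
which we substitute in (10). ∎

To be independent of $\|H_1\|$ we truncate large eigenvalues. For $m\ge1$ and $R\succeq0$ let
$$[R]=mI-m^2(mI+R)^{-1},\qquad T(R)=\log\det(I+[R]).$$
The map $R\mapsto[R]$ preserves the order $\preceq$. Also $0\preceq[R]\preceq R$ and $0\le T(R)\le n\log(1+m)$.

**LEMMA 3.** *Always $T(R_{k+1})\le T(R_k)+1$. If $a_{k+1}\ge\kappa mt_k$, then*
$$T(R_{k+2})\le T(R_k)+2-\log(m/54\kappa^2).$$

*Proof of Lemma 3.* The number $T(R)$ is a sum, over the eigenvalues of $R$, of an increasing function with slope at most one. So subtracting a positive semidefinite matrix does not increase $T$, and adding $\delta_k\delta_k^T/t_k$, whose trace is at most one, increases it by at most one. This proves the first assertion.

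Let $w=u_k-u_{k+1}$. Lemma 2 gives $R_k\succeq a_{k+1}ww^T$ and $\gamma_k^Tw=1$. Thus the hypothesis and (3) imply $a_{k+1}\|w\|^2\ge m$.

Let $y_j=\gamma_j/\|\gamma_j\|$, so that $y_j^Tu_j\ge\|u_j\|/\sqrt\kappa$ by (3). Choose $y\in\{y_k,y_{k+1}\}$ to maximize $\beta=|y^Tw|$. As $y_k^Tw=y_k^Tu_k$, we have
$$\|u_k\|\le\sqrt\kappa\,\beta,\qquad \|u_{k+1}\|\le\sqrt\kappa\,(\|u_k\|+\beta).$$
Hence $\|w\|\le3\kappa\beta$.

The matrix $X=R_k+\delta_k\delta_k^T/t_k+\delta_{k+1}\delta_{k+1}^T/t_{k+1}$ dominates both $R_{k+2}$ and $a_{k+1}ww^T$. Therefore $y^T[X]y\ge m/18\kappa^2$. On the other hand, $R_{j+1}\gamma_j=\delta_j$ gives $y_j^TR_{j+1}y_j\le1$, so $y^T[R_{k+2}]y\le2$.

If two positive definite matrices are ordered, the ratio of their determinants is at least the ratio of their quadratic forms at any vector. Thus $T(X)-T(R_{k+2})\ge\log(m/54\kappa^2)$, while $T(X)\le T(R_k)+2$. ∎

## 3. The Theorems

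**THEOREM 1.** *Let $F$ satisfy the conditions of Section 2, and let the steps of the BFGS method satisfy*
$$\Delta_k-\Delta_{k+1}\ge c\,(g_k^T\delta_k)^2/t_k\tag{11}$$
*for a constant $0<c\le1$. Put $\sigma=12\kappa^2/c$. Then $\Delta_{N+1}\le\Delta_1\exp(-cN/6\kappa)$ whenever*
$$N\ge\max\Big\{\frac{12\kappa}{c}\log\det(I+B_1/\sigma),\ \log\det(I+\sigma B_1^{-1})\Big\}.$$

The Wolfe conditions $\Delta_k-\Delta_{k+1}\ge-\alpha g_k^T\delta_k$ and $g_{k+1}^T\delta_k\ge\beta g_k^T\delta_k$ give (11) with $c=\alpha(1-\beta)$. By (4), exact searches give it with $c=1/(2\sqrt\kappa)$.

*Proof of Theorem 1.* We may suppose that $g_{N+1}\ne0$. The standard identity $\det B_{k+1}/\det B_k=t_ka_k/(g_k^T\delta_k)^2$, with (5), (6) and (11), gives
$$q_k\ge\frac{(1-\theta_k)(\Delta_k-\Delta_{k+1})}{V_k}\ge\frac{2c(1-\theta_k)}{\sigma\theta_k}\,\frac{\det B_k}{\det B_{k+1}}.$$
We multiply these inequalities over $k\le N$. By (7), $\prod\theta_k\le(2\kappa/\sigma)^N$. By (6), $\prod(1-\theta_k)\ge e^{-N\kappa/\sigma}D_{N+1}/D_1$. Also $\det B_{N+1}\le\sigma^nD_{N+1}$, and
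$$\sigma^nD_1/\det B_1=\det(I+\sigma B_1^{-1})\le e^N.$$
So the geometric mean of the $q_k$ is at least $(c/\kappa)e^{-1-\kappa/\sigma}\ge c/3\kappa$. Their arithmetic mean is no smaller, and the theorem follows from (7). ∎

With exact searches the large eigenvalues of $H_1$ can be removed from the bound.

**THEOREM 2.** *Let $F$ satisfy the conditions of Section 2. There is a number $C$, depending only on $\kappa$, such that for every $H_1$ the variable metric algorithm satisfies*
$$N(\eta)\le C\{n+\log\det(I+H_1^{-1})+\log(1/\eta)\}\le C\{n+n\log K+\log(1/\eta)\}.$$

*Proof of Theorem 2.* Choose $m$, depending on $\kappa$, so that $\log(m/54\kappa^2)\ge\max\{8,\frac12\log(1+m)\}$. Put $q=1/(1+8\kappa^{5/2}m)$ and $\sigma=16\kappa/q$. Suppose that $N\ge\max\{16n+4,(\sigma/\kappa)\log D_1\}$ and $g_{N+1}\ne0$.

The numbers $T(R_k)+2-T(R_{k+2})$, $k<N$, are nonnegative, and their sum is at most $2n\log(1+m)+2N$. By Lemma 3, at most $4n+N/4$ of these indices have $a_{k+1}\ge\kappa mt_k$. By (7), at most $N/4$ have $\theta_{k+1}>8\kappa/\sigma$. At least $N/4$ indices remain, and for them (4) and (5) give
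$$V_{k+1}\le4\kappa a_{k+1}\le8\kappa^{5/2}m(\Delta_k-\Delta_{k+1}),$$
so $q_k\ge q$. Now (7) gives $\Delta_{N+1}\le\Delta_1e^{-Nq/8}$. Since $D_1\le\det(I+H_1^{-1})$, the theorem follows. ∎

For the next three lemmas and Theorem 3 we assume also that, for some $L>0$,
$$\|G(x)-G(y)\|\le L\|x-y\|,\qquad x,y\in S.\tag{12}$$
A *stretch* is a finite set of consecutive iterations $k_0,\dots,k_1$ with $g_{k_1+1}\ne0$. Its *length* is the sum of its $\|\delta_k\|$.

We study the sequence $a_1,t_1,a_2,t_2,\dots$. Lemma 5 shows that, where its terms are small, they must change by a large factor within $n+1$ iterations. Lemmas 4 and 6 show that large increases use up large eigenvalues of $R_k$ or $B_k$, which are not replaced.

Let $\lambda_i(M)$ be the $i$th largest eigenvalue of $M$, and let $\lambda_i^+=\max\{1,\lambda_i\}$. The first part of the next lemma is the eigenvalue argument of Fletcher (1970) and Powell (1971, Theorem 3).

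**LEMMA 4.** *In a stretch of length at most $\ell$, with $Q=\kappa e^{2L\ell}$,*
$$\lambda_i^+(B_l)\le Q\lambda_i^+(B_k),\qquad\lambda_i^+(R_l)\le Q\lambda_i^+(R_k)\qquad(k_0\le k\le l\le k_1+1).$$
*There is $\Lambda\ge1$, depending only on $n$, $\kappa$ and $Q$, such that at most $2n+1$ iterations of the stretch have $a_{k+1}>\Lambda t_k$.*

*Proof of Lemma 4.* Let $y=G_j^{1/2}\delta_j=G_j^{-1/2}\gamma_j$. Then
$$G_j^{-1/2}B_{j+1}G_j^{-1/2}=G_j^{-1/2}\hat B_jG_j^{-1/2}+yy^T/\|y\|^2.$$
The first term on the right annihilates $y$, so the second only changes a zero eigenvalue to one. Since $\hat B_j\preceq B_j$, the numbers $\lambda_i^+(G_j^{-1/2}BG_j^{-1/2})$ do not increase when $B$ changes from $B_j$ to $B_{j+1}$.

Replacing $G_j$ by $G_{j+1}$ multiplies them by at most $1+L(\|\delta_j\|+\|\delta_{j+1}\|)$. Removing the factors $G_j^{-1/2}$ at the two ends costs a factor $\kappa$ in all. This proves the bound for $B$. By Lemma 2 the same argument applies to $G_j^{1/2}RG_j^{1/2}$.

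It follows that $T(R_l)\le T(R_k)+n\log2Q$ for $k\le l$. Suppose that $n+1$ indices $k<k_1$ of equal parity have $a_{k+1}\ge\kappa mt_k$. Then Lemma 3 gives
$$(n+1)\{\log(m/54\kappa^2)-2\}\le n\log(1+m)+n^2\log2Q,$$
which is false for large $m$. We take such an $m$ and put $\Lambda=\kappa m$. ∎

The next lemma is a form of quadratic termination that needs no bounds on the matrices.

**LEMMA 5.** *For a stretch of $n+1$ iterations, let $\bar t$ be the greatest $t_j$, and let*
$$W=\sum_j\big(|\log(t_j/a_j)|+|\log(a_{j+1}/t_j)|\big).$$
*Then $W\ge\log(1/\bar t)-2\log\{n(n+1)3^nL\}$.*

*Proof of Lemma 5.* Put $\omega=(n+1)L\sqrt{\bar t}$. By (3) and (12), $\|G_i-G_j\|\le\omega$ within the stretch, so
$$|\delta_j^T\gamma_i-\gamma_j^T\delta_i|\le\omega\sqrt{t_it_j}.\tag{13}$$
Fix $i$. For $j>i$ define $w_j=B_j^{-1}\gamma_i-\delta_i$ and
$$X_j=\Big(\frac{w_j^TB_jw_j}{t_i}\Big)^{1/2},\qquad Y_j=\frac{|g_j^T\delta_i|}{\sqrt{a_jt_i}},\qquad\chi_j=\frac{|\delta_j^T\gamma_i|}{\sqrt{t_it_j}}.$$
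Thus $X_{i+1}=Y_{i+1}=0$. Since $\delta_j^T\gamma_i=-(t_j/a_j)g_j^T(\delta_i+w_j)$, we have
$$\chi_j\le\sqrt{t_j/a_j}\,(X_j+Y_j).$$
Equation (10) and Lemma 2 give
$$w_{j+1}=P_jw_j+(u_j^T\gamma_i)\,a_{j+1}u_{j+1}+(\delta_j^T\gamma_i-\gamma_j^T\delta_i)u_j.$$
In the norm defined by $B_{j+1}$, the squared lengths of $P_jw_j$, $u_{j+1}$ and $u_j$ are $w_j^T\hat B_jw_j$, $1/a_{j+1}$ and $1/t_j$. Using also (13) and $g_{j+1}=g_j+\gamma_j$, we obtain
$$X_{j+1}\le X_j+\sqrt{a_{j+1}/t_j}\,\chi_j+\omega,$$
$$Y_{j+1}\le\sqrt{a_j/a_{j+1}}\,Y_j+\sqrt{t_j/a_{j+1}}\,(\chi_j+\omega).$$
Let $2\log\rho_j$ be the term of $W$ with index $j$. The last three inequalities imply
$$X_{j+1}+Y_{j+1}+\omega\le3\rho_j(X_j+Y_j+\omega),\qquad\chi_j\le\rho_j(X_j+Y_j).$$
Hence $\chi_j\le3^{n-1}\omega e^{W/2}$.

By (13), every off-diagonal element of the $(n+1)\times(n+1)$ matrix $(\delta_j^T\gamma_i/\sqrt{t_it_j})$ has modulus at most $3^n\omega e^{W/2}$. Its diagonal elements are one. Its rank is at most $n$, so it is not strictly diagonally dominant. Therefore $n3^n\omega e^{W/2}\ge1$. ∎

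**LEMMA 6.** *There is a number $C$, depending only on $n,\kappa,L,\Delta_1$ and $\ell$, with the following property. In any stretch of length at most $\ell$, and for every $\zeta\ge0$, at most $24(n+1)^2\log(1+\zeta)+C$ iterations have $t_k>e^{-\zeta}$.*

*Proof of Lemma 6.* Let $A=2\kappa^2\Delta_1$ and $z(c)=\log(1+A/c)$. For $c\le c'$ we have $0\le z(c)-z(c')\le\log(c'/c)$. Let $\nu(\zeta)$ count the iterations of the stretch with $z(t_k)<\zeta$. Since $t_k>e^{-\zeta}$ implies $z(t_k)<\zeta+\log(1+A)$, it is enough to bound $\nu(\zeta)$ for large $\zeta$.

Let $Z\ge1$ be a number to be chosen, let $\zeta\ge\max\{4Z,\log\Lambda\}$, and define
$$\psi(s)=\log(1+\min\{s,\zeta\}/Z),\qquad s\ge0.$$
This function is concave, with $0\le\psi'\le1/Z$ and $0\le\psi\le\bar\psi=\log(1+\zeta)$. We estimate from above and below the total variation of $\psi(z(c))$ as $c$ runs through
$$a_{k_0},\ t_{k_0},\ a_{k_0+1},\ \dots,\ t_{k_1},\ a_{k_1+1}.$$

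*Decreases from $a_k$ to $t_k$.* These require $t_k>a_k$ and $z(t_k)<\zeta$. Put
$$\Phi(B)=\sum_i\psi\big(\log(1+\lambda_i(B))\big),$$
so that $0\le\Phi\le n\bar\psi$. The open intervals with ends $\log(1+\lambda_i(\hat B_k))$ and $\log(1+\lambda_i(B_k))$ are disjoint, by interlacing. If $J$ is their union, then $\Phi(B_k)-\Phi(\hat B_k)=\int_J\psi'$.

Take $\sigma=1$ in the definition of $\theta_k$. The measure of $J$ is then $-\log(1-\theta_k)$. Applying (9) to $\delta_k$ gives $\|\delta_k\|^2\ge(1-\theta_k)t_k^2/a_k$. So this measure is at least $\log(t_k/a_k)\ge z(a_k)-z(t_k)$. Moreover
$$\int_Je^s\,ds=\operatorname{Tr}(B_k-\hat B_k)=\|g_k\|^2/a_k\le e^{z(a_k)},$$
so the part of $J$ above $z(a_k)$ has measure at most one. As $\psi'$ is nonincreasing,
$$\psi(z(a_k))-\psi(z(t_k))\le\Phi(B_k)-\Phi(\hat B_k)+1/Z.\tag{14}$$

For $l>k$, Lemma 4 and (3) give $1+\lambda_i(B_l)\le2Q(1+\kappa)(1+\lambda_i(\hat B_k))$, whence
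$$\Phi(B_l)\le\Phi(\hat B_k)+(n/Z)\log\{2Q(1+\kappa)\}.$$
We can therefore sum (14) over just those iterations at which a decrease occurs. Their total is at most $n\bar\psi+C_1\nu(\zeta)/Z$, where $C_1=1+n\log\{2Q(1+\kappa)\}$.

*Decreases from $t_k$ to $a_{k+1}$.* The exceptional iterations of Lemma 4 contribute at most $(2n+1)\bar\psi$. Any other iteration contributes at most $(\log\Lambda)/Z$, and it contributes nothing unless $z(t_k)<\zeta+\log\Lambda\le2\zeta$.

The total variation is at most $\bar\psi$ plus twice the sum of the decreases. We choose $Z=8(n+1)(C_1+\log\Lambda)$, and conclude that it is at most
$$(6n+3)\bar\psi+\frac{\nu(2\zeta)}{4(n+1)}.\tag{15}$$

*The lower bound.* Consider $n+1$ consecutive iterations of the stretch, such that the first has $z(t_k)<\zeta/2$ and all have $t_j\le\tau$. We claim that they contribute more than $\frac12$ to the variation, provided that $\tau$ is below a threshold that is independent of $\zeta$.

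Suppose not. As $e^{1/2}(Z+\zeta/2)<Z+\zeta$, all their values of $z$ are less than $\zeta$. Their values of $Z+z$ then lie within a factor $e^{1/2}$ of $Z+\bar z$, where $\bar z=z(\bar t)$. So the variation of $z$ is at most $\frac12e^{1/2}(Z+\bar z)$. For small $\tau$ all these values of $z$ exceed $3$, and then $|d\log c/dz|=1/(1-e^{-z})<1.06$. Hence $W\le0.9(Z+\bar z)$. But Lemma 5 says that $W$ is at least $\bar z$ minus a constant. This is a contradiction for small $\tau$, because $\bar z\ge z(\tau)$.

By (4), at most $2\sqrt\kappa\,\Delta_1/\tau$ iterations have $t_j>\tau$. Thus all but a bounded number $C_2$ of the iterations counted by $\nu(\zeta/2)$ begin a group of the kind just considered. We can select at least $\{\nu(\zeta/2)-C_2\}/(n+1)$ disjoint groups. Comparison with (15) gives
$$\nu(\zeta/2)\le12(n+1)^2\log(1+\zeta)+C_2+\tfrac12\nu(2\zeta).$$
The function $\nu$ is bounded because the stretch is finite, so we may iterate this inequality. For large $\zeta$ it yields
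$$\nu(\zeta)\le\sum_{j\ge0}2^{-j}\{12(n+1)^2\log(1+2\cdot4^j\zeta)+C_2\}\le24(n+1)^2\log(1+\zeta)+C.\qquad∎$$

**THEOREM 3.** *Let $F$ satisfy the conditions of Section 2 and (12). There is a number $C$, depending only on $n,\kappa,L$ and $\Delta_1$, such that the following hold for the variable metric algorithm, for every $H_1$ and every $0<\eta\le1$.*

*(a) $\sum_k\|\delta_k\|\le C$.*

*(b) At most $24(n+1)^2\log(1+\log(1/\eta))+C$ steps are longer than $\eta$.*

*(c) $N(\eta)\le24(n+1)^2\log(1+\log(K/\eta))+C$.*

*Proof of Theorem 3.* By (4), no step is longer than $\sqrt{2\Delta_1}$. Cut the run into consecutive stretches with lengths between $1$ and $\ell_0=1+\sqrt{2\Delta_1}$, leaving a remainder of length at most $\ell_0$. By (3) and Lemma 6, the steps of such a stretch that have $t_k\le e^{-\zeta}$, where $\zeta$ is an integer, have total length at most
$$\sum_{j\ge\zeta}e^{-j/2}\{24(n+1)^2\log(2+j)+C\}.$$
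Fix $\zeta$ so that this sum is less than one. Then every stretch contains an iteration with $t_k>e^{-\zeta}$, and (4) allows only $2\sqrt\kappa\,\Delta_1e^\zeta$ of those. This proves (a).

We may now apply Lemmas 4 and 6 to every stretch that begins with the first iteration, taking for $\ell$ the bound in (a). Since $t_k\ge\|\delta_k\|^2$, part (b) follows.

For (c), suppose that $\Delta_{N+1}>\eta\Delta_1$. For $k\le N$, Lemma 4 and (3) give
$$a_{k+1}\ge\|g_{k+1}\|^2/\|B_{k+1}\|>2\eta\Delta_1/(QK).$$
So all but $2n+1$ of the first $N$ iterations have $t_k>2\eta\Delta_1/(\Lambda QK)$. Lemma 6 now bounds $N$ as required. ∎

The lower bounds come from runs that are confined to a plane. The occurrence of the golden ratio $\varphi=(1+\sqrt5)/2$ in two variables is known (see Schuller, 1974; Powell, 1984). Spiral runs appear in Lewis & Overton (2008), and interpolation of a run by disjoint bumps is used, for example, by Liu, Li & Wen (2026).

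**THEOREM 4.** *Let $n\ge3$.*

*(a) Let $F$ satisfy the conditions of Section 2 and have continuous third derivatives, not all zero at $\xi$. Then there are a point $x_1$, a constant $C$, and a bounded family of initial matrices with $K\to\infty$, for which*
$$N(\tfrac12)\ge\frac{\log\log K}{\log\varphi}-C.$$

*(b) For every $\kappa>1$ there are $c>0$ and a family of $C^\infty$ functions, satisfying $I\preceq G\preceq\kappa I$ everywhere, with starting points and initial matrices for which $K\to\infty$ and $N(\frac12)\ge c\log K$.*

*Proof of Theorem 4(a).* Choose a direction $v$ along which the third derivative at $\xi$ is not zero. The gradient map is a local homeomorphism, so there is a point arbitrarily near $\xi$ whose gradient is nonzero and orthogonal to $v$. Through it take a plane that contains the direction $v$ and is orthogonal to this gradient.

An affine change of variables, which alters $K$ by a bounded factor, makes this point the origin and gives the restriction $h$ of $F$ to the plane the form
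$$\nabla h(x)=x+\nabla p(x)+o(\|x\|^2).$$
Here $p$ is a nonzero homogeneous cubic. Its angular derivative $f$ on the unit circle has finitely many zeros.

We first apply the algorithm to $h$ with the unit matrix. Write $r_k=\|x_k\|$ and $\hat x_k=x_k/r_k$, with $r_0=r_1$ and $\hat x_0=\hat x_1$. Choose $\hat x_1$ so that $f$ is nonzero at $\pm\hat x_1$ and at the two perpendicular unit vectors. We claim that, uniformly in $k$ as $r_1\to0$,
$$r_{k+1}=r_kr_{k-1}\big(|f(\hat x_{k-1})|+o(1)\big),\tag{16}$$
and that $\hat x_k$ is within $O(r_1)$ of one of these four vectors.

The line search gives $x_{k+1}^T\delta_k=O(r_{k+1}^2\|\delta_k\|)$. So $r_{k+1}$ is $1+o(1)$ times the distance from the origin to the $k$th search line. For $k=1$ this gives (16).

For $k\ge2$ we have inductively $r_k=o(r_{k-1})$. Hence $x_k^Tx_{k-1}=O(r_k^2)$, so $\hat x_k$ is perpendicular to $\hat x_{k-1}$ apart from an angle $O(r_k/r_{k-1})$. By (16) these angles have sum $O(r_1)$. By Lemma 2 the $k$th line is orthogonal to
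$$\gamma_{k-1}=\delta_{k-1}-\nabla p(x_{k-1})+o(r_{k-1}^2).$$
Its distance from the origin is $|x_k^T\gamma_{k-1}|/\|\gamma_{k-1}\|$, which gives (16) and completes the induction.

Fix $r_1$ so small that also $F(0)-F(\xi)>\frac34\Delta_1$. Comparison of (16) with the Fibonacci recurrence gives $r_k\ge\exp(-C\varphi^k)$.

The run just described is also the run of formula (1) on $F$ when $H_1$ is the orthogonal projection $\Pi$ onto the plane. Powell (1971, Theorem 3) proves that the matrices of a run and their inverses are bounded, if the function is uniformly convex and its second derivatives satisfy a Lipschitz condition at the minimizer. Applied to $h$, this shows that the search direction has length of order $r_k$, and that both denominators in (1) are of order $r_k^2$.

Now use instead the initial matrix $\Pi+\mu(I-\Pi)$, where $\mu>0$ is small. Let $\beta_k$ be the distance between the pairs $(x_k,H_k)$ of the two runs, so $\beta_1=\mu$. The unit search directions differ by $O(\beta_k/r_k)$. The result of a line search is a locally Lipschitz function of the point and the unit direction. So $\delta_k$, $\gamma_k$, and the numerators and denominators in (1), also differ by $O(\beta_k/r_k)$.

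Therefore, for a large constant $C$, we have $\beta_{k+1}\le C\beta_k/r_k^3$ whenever the right side is at most one. It follows that $\beta_k\le\mu\exp(C'\varphi^k)$ as long as this bound is at most one. Thus $\Delta_k>\frac12\Delta_1$ for all $k\le\log\log(1/\mu)/\log\varphi-C''$. Since $K$ is of order $1/\mu$, part (a) follows. ∎

*Proof of Theorem 4(b).* It is enough to take $n=3$, since further variables can be added that start and remain at their optimal values. Identify $\mathbb R^2$ with $\mathbb C$. For a small $\alpha>0$ let $\rho=2\sin\alpha<\frac13$ and $w=i\rho e^{-i\alpha}$, so that $w-1=-e^{-2i\alpha}$.

The points $x_k=w^{k-1}$ and vectors $g_k=e^{-i\alpha}x_k$, $k\ge0$, satisfy
$$t_k=\rho^{2k-2}\cos\alpha,\qquad g_{k+1}^T\delta_k=0,\qquad\gamma_k^T\delta_{k-1}=t_k,\qquad\delta_{k-1}-\delta_k=-\delta_{k+1}/\rho^2.$$
It follows that the positive definite matrices
$$U_k=\delta_{k-1}\delta_{k-1}^T/t_{k-1}+\delta_k\delta_k^T/t_k$$
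obey (10) in the role of $B_k^{-1}$, and that $\delta_k=-U_kg_k$.

Let $b$ be a smooth function supported in $|x-1|<\frac12$, with $b(1)=0$, $\nabla b(1)=e^{-i\alpha}-1$ and second derivatives $O(\alpha)$. For an integer $J$ define
$$h(x)=\tfrac12|x|^2+\sum_{j=0}^J\rho^{2j}b(w^{-j}x),\qquad F(x,y)=h(x)+\tfrac12(2+y)^2.$$
The terms of the sum have disjoint supports, so $G=I+O(\alpha)$ uniformly in $J$. Also $\min h=h(0)=0$, and $\nabla h(x_k)=g_k$ for $1\le k\le J+1$. Start from $(1,0)$, where $\Delta_1=\frac52$, with $H_1=\operatorname{diag}(U_1,\mu)$.

Before iteration $k\le J$, change to the variables $(w^{1-k}x,\rho^{2-2k}y)$, multiply $F$ by $\rho^{2-2k}$, and transform $B_k^{-1}$ accordingly. For $x$ in fixed neighbourhoods of $1$ and $w$, the objective becomes $h(x)+2y+\frac12sy^2$ plus a constant, where $s=\rho^{2k-2}\in[0,1]$.

One iteration of (10), followed by the next change of variables, is then a map of the triple $(x,y,B^{-1})$ that depends on $k$ only through $s$. For every $s\in[0,1]$ it fixes the triple $(1,0,\operatorname{diag}(U_1,0))$. It is jointly smooth in $s$ and the triple near this point: $t_1>0$, and the implicit function theorem gives a stationary step-length near one, which is the minimizer by convexity.

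So, within a fixed neighbourhood, the distance from the fixed point grows by at most a constant factor per iteration. The initial distance is $\mu$. Taking $J$ large, we have $|y|<\frac14$ for at least $c\log(1/\mu)$ iterations, and during them $\Delta_k>\frac32>\frac12\Delta_1$. Finally we choose $\alpha$ small enough, and multiply $F$ by a constant, to obtain $I\preceq G\preceq\kappa I$. ∎

## 4. Discussion

Under (12), Theorem 3(b) says that the step-lengths, arranged in decreasing order, tend to zero doubly exponentially, with constants that are independent of $H_1$. A bad initial matrix can therefore only postpone the long steps, and Theorem 4(a) shows how this happens. The algorithm first solves a problem on a subspace to an accuracy comparable with a power of $1/K$. The delay is short because it solves that problem quickly.

The results also bound the cost of bad scaling. Applying the algorithm to $F(Px)$ with the unit matrix is equivalent to applying it to $F$ with $H_1=PP^T$. If $F$ satisfies the conditions of Theorem 3, and the starting point corresponds to a fixed $x_1$, then the number of iterations for a given accuracy grows at most like $\log\log\|P^{-1}\|$. It remains bounded as $\|P\|$ grows with $\|P^{-1}\|$ bounded.

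Three variables are needed for any delay. When $n=2$, the relations $\gamma_k^T\delta_{k+1}=0$ and $g_{k+1}^T\delta_k=0$ show that the angle between $\delta_{k+1}$ and $-g_{k+1}$ equals that between $\gamma_k$ and $\delta_k$. Its cosine is at least $\kappa^{-1/2}$, so $\Delta_{k+2}\le(1-\kappa^{-2})\Delta_{k+1}$ for every $H_1$.

Only the orders in $K$ have been shown to be sharp. The best coefficient of $\log\log K$ lies between $1/\log\varphi$ and $24(n+1)^2$, and we have not determined it. The function in Theorem 4(b) varies with $K$, as it must for smooth functions, by Theorem 3. Our proof of Theorem 3 needs (12) on the whole level set, whereas Powell needed it only at $\xi$, because a run may be held up near other points. Finally, the doubly logarithmic bound relies on exact line searches through Lemmas 2–5, and we do not know how accurate the searches must be for it to persist.

## References

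BURMEISTER, W. 1973 *Z. angew. Math. Mech.* **53**, 693–699.

BYRD, R. H. & NOCEDAL, J. 1989 *SIAM J. Numer. Anal.* **26**, 727–739.

DAVIDON, W. C. 1959 *Variable metric method for minimization.* A.E.C. Report ANL-5990.

DIXON, L. C. W. 1972 *Math. Programming* **2**, 383–387.

FLETCHER, R. 1970 *Comput. J.* **13**, 317–322.

FLETCHER, R. & POWELL, M. J. D. 1963 *Comput. J.* **6**, 163–168.

JIN, Q., JIANG, R. & MOKHTARI, A. 2024a *Non-asymptotic global convergence rates of BFGS with exact line search.* arXiv:2404.01267.

JIN, Q., JIANG, R. & MOKHTARI, A. 2024b *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search.* arXiv:2404.16731.

KRUTIKOV, V., TOVBIS, E., STANIMIROVIĆ, P. & KAZAKOVTSEV, L. 2023 *Mathematics* **11**, 4715.

LEWIS, A. S. & OVERTON, M. L. 2008 *Behavior of BFGS with an exact line search on nonsmooth examples.* Preprint.

LIU, B., LI, C. & WEN, Z. 2026 *The minimum Q-order of BFGS with exact line search is one.* arXiv:2609.00596.

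MOREAU, J. J. 1965 *Bull. Soc. Math. France* **93**, 273–299.

POWELL, M. J. D. 1971 *J. Inst. Maths Applics* **7**, 21–36.

POWELL, M. J. D. 1976 In *Nonlinear Programming*, SIAM–AMS Proceedings **9**, pp. 53–72.

POWELL, M. J. D. 1984 In *Proceedings of the International Congress of Mathematicians, Warsaw 1983*, pp. 1525–1539.

POWELL, M. J. D. 1986 *Math. Programming* **34**, 34–47.

RODOMANOV, A. 2024 *Global complexity analysis of BFGS.* arXiv:2404.15051.

RODOMANOV, A. & NESTEROV, YU. 2021 *J. Optim. Theory Appl.* **188**, 744–769.

SCHULLER, G. 1974 *Numer. Math.* **23**, 181–192.
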